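\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\newcommand{\cube}[1]{\mathbb{F}_2^{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Lin}{\textup{Lin}}
\newcommand{\LV}{\mathsf{L}}
\newcommand{\PV}{\mathsf{P}}
\newcommand{\DV}{\mathsf{D}}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\DeclareMathOperator{\rk}{rk}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Threshold at Level $2(n-2d)$ in the LP Hierarchy\\
for Linear Codes of Large Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The LP hierarchy for binary linear codes of length $n$ and distance
$d\le n/2$ has two objective functions. At level $\ell$, one bounds the
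code's size and the other bounds its $\ell$-th power. We ask at which level
the first, linear-valued, objective stops resembling Delsarte's bound and
starts giving the true answer. We prove that both objectives determine the
optimal size at level $2(n-2d)+O(\sqrt{n\log n})$. Earlier completeness
theorems use level $n$. Conversely, fix $\gamma>0$ and a relative distance
close enough to $1/2$. Up to level $(2-\gamma)(n-2d)$, the linear-valued
objective improves the first LP bound on the rate by at most a constant
factor depending on $\gamma$. This remains true after the permitted words are
suitably thinned out, so that no linear code has more than two words. For such
restricted problems the constant $2$ is therefore optimal.
\end{abstract}

\section{Introduction}

How large can a binary linear code of length $n$ and distance $d$ be? Let
$A_\Lin(n,d)$ be the answer, and let
\[
  \mathcal{R}_\Lin(\delta)\coloneqq
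  \limsup_{n\to\infty}\frac1n\log_2A_\Lin(n,\lfloor\delta n\rfloor).
\]
We are mostly concerned with large distances, $\delta=(1-\ve)/2$ with $\ve$
small. Here the Gilbert--Varshamov bound \cite{Gil,Var} and the first LP bound
\cite{MRRW} give
\begin{equation}\label{eq:gap}
  \Omega(\ve^2)\le\mathcal{R}_\Lin(\delta)\le O(\ve^2\log(1/\ve)).
\end{equation}
The upper bound comes from Delsarte's linear program \cite{Del}. The bounds of
\cite{MRRW} were improved in 2026 \cite{OAI,GJL}, and Salmon \cite{Sal} has
found the exact exponent of Delsarte's LP. The logarithmic factor in
\eqref{eq:gap} cannot be removed by that LP \cite{NS}.

Coregliano, Jeronimo and Jones \cite{CJJ1} and Loyfer and Linial \cite{LL1}
extended Delsarte's LP to hierarchies that use linearity. The variables at
level $\ell$ are indexed by $\ell$-tuples of words. The \emph{power objective}
of \cite{CJJ1} bounds $A_\Lin(n,d)^\ell$, and the \emph{linear-valued
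objective} of \cite{LL1} bounds $A_\Lin(n,d)$ itself. The hierarchies of both
papers are exact at level $n$ \cite{CJJ2}. A proof through the dual, for the
power objective and again at level $n$, appears in \cite{CJJLL}.

In \cite{LL2}, Loyfer and Linial study the linear-valued objective under the
constraints of \cite{CJJ1}. They lift every dual solution of Delsarte's LP to
every level, with no change in value. They also report that the two objectives
perform similarly at level $2$, and suggest that the linear-valued one is well
suited to very large $\ell$. This leads to a question that we have not seen
asked:
\begin{quote}
\emph{For how many levels do the lifted solutions stay close to optimal, and
where does the true answer take over?}
\end{quote}
At large distances we find that the change occurs at level $2(n-2d)=2\ve n$.
This is far below $n$. It is also far above the dimension of the code, which
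is $O(\ve^2\log(1/\ve)\,n)$.

\subsection{Our Contribution}

Write $h\coloneqq n-2d\ge0$.
\begin{enumerate}
\item From level $2h+O(\sqrt{n\log n})$ on, both objectives give
$A_\Lin(n,d)$ up to a factor $1+o(1)$ (theorem \ref{thm:upper}). Since
$A_\Lin(n,d)$ is a power of $2$, they determine it. The same holds when the
nonzero codewords are restricted to any set of words of weight at least $d$.

\item For every $\gamma>0$ there is $c>0$ such that, if
$\sqrt n/c\le h\le cn$, the linear-valued optimum is at least
$(n/h)^{ch^2/n}$ up to level $(2-\gamma)h$ (theorem \ref{thm:lower}). This
is a rate of order $\ve^2\log(1/\ve)$. The bound persists on a set of words in
which the largest linear code has size $2$. So the constant $2$ in the general
form of the first result cannot be lowered.

\item At every distance, the linear-valued optimum at level $\ell$ is within a
factor $2^\ell$ of Delsarte's (corollary \ref{cor:bit}). Hence the lift of
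\cite{LL2} gives the optimal rate at every level $\ell=o(n)$.
\end{enumerate}
All three results also hold with the additional partial Fourier constraints of
\cite{LL1}.

We prove no new bound on $\mathcal{R}_\Lin$. The results say where the
linear-valued hierarchy would find one. If
$\mathcal{R}_\Lin=o(\ve^2\log(1/\ve))$, then the first level that proves a
bound of this form is $(2+o(1))\ve n$, as $\ve\to0$.

\subsection{Outline of the Paper}

Section \ref{sec:prelim} fixes notation and defines the programs. Section
\ref{sec:upper} treats levels above $2h$. Section \ref{sec:lower} constructs
primal solutions below $2h$ and compares the two objectives. Section
\ref{sec:disc} lists what remains open. All proofs are in appendix
\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $1\le d\le n/2$ and $h=n-2d$. For $x\in\cube n$, let $|x|$ be the
Hamming weight and $s(x)\coloneqq\sum_i(-1)^{x_i}=n-2|x|$. Thus $|x|\ge d$ if
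and only if $s(x)\le h$.

We write $\E$ for the average over the cube and $\E_T$ for the average over a
subspace $T$. The characters are $\chi_y(x)=(-1)^{\langle x,y\rangle}$, and
$\widehat f(y)=\E[f\chi_y]$. The same notation is used for matrices. Recall
that
\begin{equation}\label{eq:poisson}
  \E_Tf=\sum_{y\in T^\perp}\widehat f(y).
\end{equation}
An \emph{information set} of a subspace is a set of coordinates onto which it
projects bijectively.

The number of $i$-dimensional subspaces of $\cube j$ is denoted $\gb ji$. We
use the standard facts
\begin{equation}\label{eq:qbinom}
  \gb ji\le4\cdot2^{i(j-i)},\qquad
  \prod_{i=0}^{k-1}(1-2^iz)=\sum_{j=0}^k(-z)^j2^{\binom j2}\gb kj .
\end{equation}
The M\"obius function of an interval of length $i$ in the lattice of subspaces
is $(-1)^i2^{\binom i2}$.

\subsection{Krawtchouk Polynomials}

The $w$-th Krawtchouk polynomial is $K_w(x)=\sum_{|y|=w}\chi_y(x)$. It
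satisfies $K_{n-w}(x)=(-1)^{|x|}K_w(x)$. If $f$ depends only on the weight,
then so does $\widehat f$, and we write $\widehat f(w)=\E[fK_w]/\binom nw$. We
need only the following routine estimate.

\begin{proposition}\label{prop:kraw}
For a word $x$ of length $N\ge1$ and $w\ge1$,
\[
  |K_w(x)|\le\left(\frac{e\,(|s(x)|+\sqrt{wN})}{w}\right)^w .
\]
\end{proposition}

\subsection{Overview of the LP Hierarchy}

As in \cite{CJJLL}, we allow restrictions beyond the minimal distance. Fix a
nonempty set of \emph{permitted words}
$V\subseteq\{x\in\cube n:|x|\ge d\}$. A subspace is \emph{permitted} if it is
contained in $V\cup\{0\}$. Let $k\ge1$ be the largest dimension of a permitted
subspace.

A function $f:\cube{\ell\times n}\to\R$ is \emph{feasible at level $\ell$} if
\[
  f(0)=1,\qquad f\ge0,\qquad\widehat f\ge0,\qquad
  f(X)=0\ \text{ unless the row span of $X$ is permitted}.
\]
The two optimal values are
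\[
  \LV_\ell(V)\coloneqq\max_f\frac1{2^\ell-1}
     \sum_{0\ne u\in\cube\ell}\sum_{x\in\cube n}f(ux^\top),
  \qquad
  \PV_\ell(V)\coloneqq\max_f\sum_Xf(X).
\]
They satisfy $\LV_\ell(V)\ge2^k$ and $\PV_\ell(V)\ge2^{k\ell}$. When $V$
consists of all words of weight at least $d$, we have $2^k=A_\Lin(n,d)$, and we
write $\LV_\ell(n,d)$ and $\PV_\ell(n,d)$. These are the two programs for
linear codes in \cite{LL2}. The value of Delsarte's LP is
$\DV\coloneqq\LV_1(n,d)=\PV_1(n,d)$.

The hierarchy of \cite{LL1} further requires that $f(X)$ depend only on the row
span of $X$, and it imposes the \emph{partial Fourier constraints}: after any
set of rows is fixed, the Fourier transform in the other rows is non-negative.
Upper bounds on $\LV_\ell$ and $\PV_\ell$ apply to that hierarchy
automatically.

\section{Convergence Above the Threshold}\label{sec:upper}

Let $\ell\ge2$ and $m\coloneqq\ell-1$. Let $I$ be a uniformly random set of
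$\min(m,n)$ coordinates. A word of weight $d$ vanishes on $I$ with probability
$2^{-m}\xi$, where
\[
  \xi\coloneqq2^m\binom{n-d}{m}\Big/\binom nm
  \quad\text{if } m\le n-d,\qquad \xi\coloneqq0\quad\text{otherwise}.
\]
When $m$ and $h$ are small compared to $n$, we have
$\ln\xi\approx m(2h-m)/2n$. So once $m$ passes $2h$, every permitted word is
much less likely to vanish on $I$ than a uniformly random word is. This is
where the threshold comes from. Plotkin's averaging argument extends the
observation to subspaces.

\begin{proposition}\label{prop:plotkin}
We have $\xi\le\exp(-m(m-1-2h)/4d)$. Every permitted subspace $S$ of dimension
$i\ge1$ satisfies
\[
  2^{im}\Pr[S\text{ vanishes on }I]\le\xi^{2^i-1}.
\]
\end{proposition}

Let $f$ be feasible at level $\ell$. Averaging over $GL_\ell(\mathbb F_2)$
preserves feasibility and both objectives. We may therefore assume that
$f(X)=F(S)$, where $S$ is the row span of $X$. Put
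\[
  N_j\coloneqq\sum_{\dim S=j}F(S),\qquad
  Q(z)\coloneqq\sum_j(-z)^j2^{\binom j2}N_j .
\]
Then $N_0=1$ and $\deg Q\le k$, and the two objectives are
\begin{equation}\label{eq:objectives}
  1+N_1\qquad\text{and}\qquad\sum_jN_j\prod_{a<j}(2^\ell-2^a).
\end{equation}
A code of dimension $k$ has $N_j=\gb kj$. We show in two steps that no
feasible $f$ does much better.

\medskip\noindent\textbf{Step (I).}
If $f$ comes from a code, then $Q(2^{-t})$ is the probability that a random
linear map to $\cube t$ is injective on the code. We show that every feasible
$f$ approximately obeys two inequalities that hold for these probabilities.

\begin{proposition}\label{prop:ineq}
If $\xi<1/2$, then for integer $t$,
\begin{align}
  Q(2^{-t})&\ge-5\xi\,Q(-2^{-t}) &&(t\ge0),\label{eq:Q1}\\
  Q(2^{-t})-(1-2^{-t})\,Q(2^{1-t})&\ge-\tfrac{15}2\xi\,Q(-2^{1-t})
  &&(t\ge1).\label{eq:Q2}
\end{align}
\end{proposition}

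\noindent\textbf{Step (II).}
The error terms here can be as large as $\xi\cdot2^{\Theta(k^2)}$.
Nevertheless, interpolation at the points $2^{-t}$ is stable enough that
$\xi\ll1/k$ suffices.

\begin{proposition}\label{prop:interp}
If \eqref{eq:Q1} and \eqref{eq:Q2} hold and $k\xi\le10^{-4}$, then
$N_j\le(1+3000j\xi)\gb kj$ for $0\le j\le k$.
\end{proposition}

Together the two steps give the main result of this section.

\begin{theorem}\label{thm:upper}
Let $V$ be any nonempty set of words of weight at least $d$. If
$k\xi\le10^{-4}$, then
\[
  \LV_\ell(V)\le(1+3000\xi)\,2^k,\qquad
  \PV_\ell(V)\le(1+3000k\xi)\,2^{k\ell}.
\]
In particular, if $\ell\ge2h+2+\sqrt{2n\ln(10^4n)}$, then
$\LV_\ell(V)\le(1+1/n)\,2^k$ and $\PV_\ell(V)\le1.3\cdot2^{k\ell}$.
\end{theorem}

The subspace variables and the use of M\"obius inversion are taken from
\cite{CJJ2}. The completeness proofs in \cite{CJJ2,CJJLL} replace the distance
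constraints by the condition $\dim S\le k$. We use the distance a second time,
in proposition \ref{prop:plotkin}.

\section{Primal Solutions for the Linear-Valued Objective}\label{sec:lower}

\subsection{Solutions of Rank One}

The dual solutions of \cite[Section 4]{LL2} are constant on matrices of rank
at least $2$. Our primal solutions vanish on those matrices. Feasibility then
becomes a condition on a single function on $\cube n$.

\begin{proposition}\label{prop:rankone}
Let $\phi\ge0$ be supported on $V$, and let $\eta>0$. Suppose that
\begin{equation}\label{eq:share}
  \E_T\phi\ge\E\phi-\eta
  \qquad\text{for every subspace $T$ of codimension at most $\ell$.}
\end{equation}
Then $\LV_\ell(V)\ge1+\E\phi/\eta$. The same holds with the additional
constraints of \cite{LL1}.
\end{proposition}

Taking $\phi$ from Delsarte's LP shows that $\ell$ levels gain at most $\ell$
bits.

\begin{corollary}\label{cor:bit}
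For every $\ell\ge1$,
\[
  1+\frac{\DV-1}{2^\ell-1}\le\LV_\ell(n,d)\le\DV .
\]
\end{corollary}

Thus for fixed $\delta$ and $\ell=o(n)$, the exponent of $\LV_\ell$ is the one
computed in \cite{Sal}.

\subsection{Reaching the Threshold}

Put $\ve=h/n$ and $\tau=h^2/n$. For fixed small $\ve$, corollary \ref{cor:bit}
says nothing beyond level $\log_2\DV=O(\ve^2\log(1/\ve)\,n)$. To get close to
$2\ve n$ we build $\phi$ directly.

Fix $\gamma\in(0,1/2]$ and a small $\kappa>0$. Let $\alpha=\gamma/10$ and
$\beta=e^{(1-5\alpha)^2\tau/2}$, and let $r$ be an even integer with
$\kappa\tau\le r\le2\kappa\tau$. Define
\[
  p(s)\coloneqq(1+s/h)^{2r},\qquad
  q(s)\coloneqq\beta\,\1[(1-4\alpha)h\le s\le h]-p(s)\,\1[s>h].
\]
We view $p$ and $q$ as functions on the cube through $s=s(x)$, and set
\[
  \phi\coloneqq2\,(p+q)\cdot\1[\,|x|\text{ is even}\,].
\]

The parts have the following roles. The polynomial $p$ has non-negative Fourier
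coefficients, so every subspace $T$ has a surplus $\E_Tp-\E p\ge0$. The
negative term of $q$ deletes the words of weight below $d$. This is costly only
when an information set of $T^\perp$ is strongly biased towards $0$. In that
case the positive term of $q$, which sits on weights just above $d$, repays the
loss, provided that the codimension is below $2h$. The surplus covers the
remaining errors. Placing extra mass near weight $d$ goes back to the lower
bounds on Delsarte's LP \cite{Sam,NS}.

\begin{proposition}\label{prop:phi}
For every $\gamma\in(0,1/2]$ there are $\kappa,c>0$ such that the following
holds whenever $\sqrt n/c\le h\le cn$. The function $\phi$ is non-negative and
vanishes on words of weight below $d$. It satisfies $\E\phi\ge1/2$, and
\[
  \E_T\phi\ge\E\phi-\ve^{r/2}
\]
for every subspace $T$ of codimension at most $(2-\gamma)h$.
\end{proposition}

These properties survive random thinning of the support, which destroys all
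two-dimensional codes. We obtain the main result of this section.

\begin{theorem}\label{thm:lower}
For every $\gamma>0$ there is $c>0$ such that the following holds whenever
$\sqrt n/c\le h\le cn$. There is a set $V$ of words of weight at least $d$,
whose largest permitted subspace has size $2$, such that
\[
  \LV_\ell(n,d)\ge\LV_\ell(V)\ge(n/h)^{c\,h^2/n}
  \qquad\text{for all }1\le\ell\le(2-\gamma)h .
\]
The same holds with the additional constraints of \cite{LL1}.
\end{theorem}

\begin{corollary}\label{cor:rate}
Fix $\ve\in(0,1)$ and $\lambda>0$. Let $\delta=(1-\ve)/2$ and
\[
  \mathcal R_\lambda(\delta)\coloneqq\limsup_{n\to\infty}\frac1n
  \log_2\LV_{\lfloor\lambda n\rfloor}(n,\lfloor\delta n\rfloor).
\]
\begin{enumerate}
\item If $\lambda>2\ve$, then
$\mathcal R_\lambda(\delta)=\mathcal R_\Lin(\delta)$.
\item If $\lambda\le(2-\gamma)\ve$ and $\ve<c$, with $c=c(\gamma)$ from theorem
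\ref{thm:lower}, then $\mathcal R_\lambda(\delta)\ge c\,\ve^2\log_2(1/\ve)$.
\end{enumerate}
\end{corollary}

\subsection{Comparison with the Power Objective}

The power objective has no such barrier. This follows from a small refinement
of the counting argument in \cite{CJJ1,LL1}.

\begin{proposition}\label{prop:power}
For every $V$ and $\ell$,
\[
  \frac1\ell\log_2\PV_\ell(V)\le k\left(1+\frac{\log_2(2\DV)}{\ell}\right).
\]
\end{proposition}

Take $\ve$ fixed and small, $n$ large, and $\ell=h$. By the first LP bound, the
power objective gives the optimal dimension up to a factor
$1+O(\ve\log(1/\ve))$. For the set $V$ of theorem \ref{thm:lower} we get
$\PV_\ell(V)^{1/\ell}<4$, while $\LV_\ell(V)$ is exponential in $n$. So the two
objectives can be exponentially far apart on the same feasible region.

\section{Discussion}\label{sec:disc}

Near relative distance $1/2$, the lifted solutions of \cite{LL2} give the
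optimal rate at sublinear levels. Their rate stays within a constant factor of
the optimum up to level $(2-\gamma)h$. Just beyond level $2h$ the hierarchy
gives the true answer.

For restricted sets of words, this drop in value is unconditional. For the set
of all words of weight at least $d$, a drop by an unbounded factor in the rate
is equivalent to improving the order of the upper bound in \eqref{eq:gap},
which we do not know how to do.

Two further questions remain. First, theorem \ref{thm:lower} needs $\ve$ to be
small, while theorem \ref{thm:upper} holds at every distance. Is the level at
which $\xi$ falls below $1$ the threshold for the worst set $V$ at every
relative distance? Second, our constant $c(\gamma)$ tends to $0$ with $\gamma$.
What is the shape of $\mathcal R_\lambda(\delta)$ for $0<\lambda<2\ve$?

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of proposition \ref{prop:kraw}]
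With $s=s(x)$ we have
$\sum_wK_w(x)z^w=(1\pm z)^{|s|}(1-z^2)^{(N-|s|)/2}$. On the circle of radius
$\rho=w/(|s|+\sqrt{wN})$, this has modulus at most
$\exp(\rho|s|+\rho^2N/2)$. That is at most $e^w$, because
$\rho N\le\sqrt{wN}$. Cauchy's estimate gives $|K_w(x)|\le(e/\rho)^w$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:plotkin}]
If $m>n-d$, then no permitted word vanishes on $I$ and both claims are trivial.
Otherwise put $y_a=(h-a)/(n-a)$ for $0\le a<m$. Then
$1+y_a=2(n-d-a)/(n-a)>0$ and $\xi=\prod_a(1+y_a)$. Whatever the sign of $h-a$,
we have $y_a\le(h-a)/(n-h)=(h-a)/2d$. Summing over $a$ gives the first claim.

Let $n_0$ be the number of coordinates on which $S$ vanishes. We may assume
$n_0\ge m$. The total weight of the words of $S$ is
$(n-n_0)2^{i-1}\ge(2^i-1)d$, so $2^in_0\le n+(2^i-1)h$. By Bernoulli's
inequality,
\[
  2^{im}\Pr[S\text{ vanishes on }I]
  =\prod_{a<m}\frac{2^i(n_0-a)}{n-a}
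  \le\prod_{a<m}\bigl(1+(2^i-1)y_a\bigr)\le\xi^{2^i-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:ineq}]
First, $k\le m$. Indeed, a permitted subspace of dimension $m+1$ would always
contain a nonzero word that vanishes on $I$. By proposition
\ref{prop:plotkin}, this event has probability at most $2^{m+1}2^{-m}\xi<1$.

Let $g:\cube{m\times n}\to\R$ depend only on the row span and satisfy all the
constraints of level $m$, except possibly $g(0)=1$. Define $Q_g$ from $g$ as
$Q$ was defined from $f$. We claim that
\begin{equation}\label{eq:Qg}
  Q_g(z)\ge-5\xi\,Q_g(-z)\qquad\text{for }z=2^{-t},\ t=0,1,2,\dots
\end{equation}
Let $Y\in\cube{m\times n}$ have the unit vectors $e_i$, $i\in I$, as its rows,
padded with zero rows if $m>n$. The function $2^{-\rk X}$ is the average of
$(-1)^{a^\top Xb}$ over all $a,b$. Hence $z^{\rk X}\chi_Y(X)$ is an average of
characters, and $\widehat g\ge0$ gives
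\begin{equation}\label{eq:pos}
  \sum_Xg(X)\,z^{\rk X}\chi_Y(X)\ge0 .
\end{equation}
The sum of $\chi_Y$ over the matrices with all rows in a subspace $S'$ is
$|S'|^m$ if $S'$ vanishes on $I$, and $0$ otherwise. Let $S$ be permitted, of
dimension $j$. By M\"obius inversion, the expected sum of $\chi_Y$ over the
matrices with row span exactly $S$ is
\[
  \sum_{i=0}^j(-1)^{j-i}2^{\binom{j-i}2}
  \sum_{S'\subseteq S,\ \dim S'=i}2^{im}\Pr[S'\text{ vanishes on }I].
\]
The term $i=0$ is $(-1)^j2^{\binom j2}$. For the others use proposition
\ref{prop:plotkin}, \eqref{eq:qbinom}, and
$\binom j2=\binom{j-i}2+i(j-i)+\binom i2$. Their total absolute value is at
most
\[
  2^{\binom j2}\sum_{i\ge1}4\cdot2^{-\binom i2}\xi^{2^i-1}
  \le5\xi\,2^{\binom j2}.
\]
Since $g\ge0$, averaging \eqref{eq:pos} over $I$ yields \eqref{eq:Qg}.

We apply \eqref{eq:Qg} to two functions, both used in \cite[Section 3]{LL1} to
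move between levels:
\[
  f^0(X)\coloneqq f(X,0),\qquad f^+(X)\coloneqq\sum_{y\in\cube n}f(X,y).
\]
Their Fourier transforms are $\sum_y\widehat f(Y,y)$ and $2^n\widehat f(Y,0)$,
so both satisfy the assumptions on $g$. As $k\le m$, we have $Q_{f^0}=Q$, which
proves \eqref{eq:Q1}.

On a subspace $S$ of dimension $j$, the value of $f^+$ is
$2^jF(S)+2^j\sum_{S'}F(S')$, where $S'$ ranges over the subspaces of dimension
$j+1$ that contain $S$. Summing over $S$ gives
$2^jN_j+2^j(2^{j+1}-1)N_{j+1}$. Comparing coefficients,
\[
  z\,Q_{f^+}(z)=Q(z)-(1-z)\,Q(2z).
\]
Replacing $z$ by $-z$ gives, for $0<z\le1/2$,
\[
  z\,Q_{f^+}(-z)=(1+z)\,Q(-2z)-Q(-z)\le\tfrac32Q(-2z).
\]
Now \eqref{eq:Q2} follows from \eqref{eq:Qg} with $g=f^+$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:interp}]
Let $Q_*(z)=\prod_{i=0}^{k-1}(1-2^iz)$ and $M=\max_{0\le j\le k}N_j/\gb kj$.
For $0\le t<k$ put
\[
  a_t=\prod_{i=1}^t(1-2^{-i}),\qquad
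  b_t=\prod_{i=1}^{k-1-t}(2^i-1),\qquad
  R_t=Q(2^{-t})/a_t .
\]
By \eqref{eq:qbinom} and $\prod_{i\ge1}\frac{1+2^{-i}}{1-2^{-i}}<8.3$,
\[
  Q(-2^{-t})\le M\,Q_*(-2^{-t})
  =2M\prod_{i=1}^t(1+2^{-i})\prod_{i=1}^{k-1-t}(2^i+1)\le140\,M a_tb_t .
\]
Since $a_t=(1-2^{-t})a_{t-1}\ge a_{t-1}/2$, inequalities \eqref{eq:Q1} and
\eqref{eq:Q2} give
\begin{equation}\label{eq:R}
  R_t\ge-700\,\xi Mb_t,\qquad R_t-R_{t-1}\ge-2100\,\xi Mb_{t-1}.
\end{equation}

The polynomial $Q-Q_*$ has degree at most $k$, vanishes at $0$, and agrees with
$Q$ at $2^{-t}$ for $0\le t<k$. By Lagrange interpolation,
\[
  Q(z)=Q_*(z)+\sum_{t=0}^{k-1}(-1)^{k-1-t}\,\frac{R_t}{b_t}\;2^tz
  \prod_{0\le i<k,\ i\ne t}(1-2^iz).
\]
Fix $j$. Choose a random $j$-subset $J$ of $\{0,\dots,k-1\}$ with probability
proportional to $\prod_{i\in J}2^i$, and let $\pi_t=\Pr[t\in J]$. The
normalizing constant is $2^{\binom j2}\gb kj$. Comparing coefficients of
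$(-z)^j$,
\begin{equation}\label{eq:alt}
  N_j\Big/\gb kj=1-\sum_{t=0}^{k-1}(-1)^{k-1-t}v_tR_t,
  \qquad v_t\coloneqq\pi_t/b_t .
\end{equation}
Exchanging $t-1$ and $t$ shows that $\pi_{t-1}\le\pi_t$. Also
$b_{t-1}\ge b_t$, so $v_{t-1}\le v_t$. Group the terms of the sum in
consecutive pairs, starting from $t=k-1$. By \eqref{eq:R}, each pair satisfies
\[
  v_tR_t-v_{t-1}R_{t-1}
  =(v_t-v_{t-1})R_t+v_{t-1}(R_t-R_{t-1})
  \ge-2100\,\xi M(\pi_t+\pi_{t-1}).
\]
If $k$ is odd, the leftover term is $v_0R_0\ge-700\,\xi M\pi_0$. As
$\sum_t\pi_t=j$, \eqref{eq:alt} gives $N_j/\gb kj\le1+2100j\xi M$. Maximizing
over $j$ gives $M\le1+0.21M$. Hence $2100M\le3000$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:upper}]
Apply propositions \ref{prop:ineq} and \ref{prop:interp} to
\eqref{eq:objectives}, and use
\[
  1+\gb k1=2^k,\qquad\sum_j\gb kj\prod_{a<j}(2^\ell-2^a)=2^{k\ell}.
\]
Under the last hypothesis, both $m$ and $m-1-2h$ are at least
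$\sqrt{2n\ln(10^4n)}$. Since $4d\le2n$, proposition \ref{prop:plotkin} gives
$\xi\le10^{-4}/n$, and $k\le n$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:rankone}]
Let $f(0)=1$, let $f(ux^\top)=2^{-n}\phi(x)/\eta$ for $u,x\ne0$, and let $f=0$
on matrices of rank at least $2$. Then $f$ is non-negative, depends only on the
row span, and has the required support. Its value is $1+\E\phi/\eta$.

For $Y\in\cube{\ell\times n}$ we have
$\sum_{u\ne0}\chi_Y(ux^\top)=2^\ell\1[Yx=0]-1$. The subspace $T=\ker Y$ has
codimension at most $\ell$, so
\[
  \sum_Xf(X)\chi_Y(X)=1+\frac{2^\ell\,\E[\phi\1_T]-\E\phi}{\eta}
  \ge1+\frac{\E_T\phi-\E\phi}{\eta}\ge0 .
\]
For the partial Fourier constraints, fix some of the rows. If they are all
zero, the same computation applies with fewer rows. If they span $\{0,x\}$ with
$x\ne0$, what remains of $f$ is a non-negative multiple of the indicator of a
subspace, namely that all other rows lie in $\{0,x\}$. If their rank is larger,
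what remains is zero.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:bit}]
The upper bound is the lift of \cite[Section 4]{LL2}. In primal terms,
$x\mapsto f(ux^\top)$ is feasible at level $1$ for every $u\ne0$.

For the lower bound, let $\phi$ be an optimal solution at level $1$ with its
value at $0$ changed to $0$. Then $\E\phi=2^{-n}(\DV-1)$ and
$\widehat\phi\ge-2^{-n}$. By \eqref{eq:poisson}, condition \eqref{eq:share}
holds with $\eta=2^{-n}(2^\ell-1)$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:phi}]
Clearly $p+q\ge0$, and $p+q=0$ when $s>h$. This gives the first two properties.

Put $\omega=e^{-\alpha\tau/2}$. Below, $C$ denotes absolute constants that may
change from line to line. We first choose $\kappa\le1/4$ so small that
$C\sqrt\kappa\le1/2$ and $10\kappa\ln(C/\kappa)\le\alpha/2$ for all of them.
Then $2r\le\tau=\ve h$ and
\begin{equation}\label{eq:kappa}
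  (C/\kappa)^{5r}\omega\le1 .
\end{equation}
We then choose $c$ small. So $\ve$ is as small, and $\tau$ as large, as we wish
in terms of $\alpha$ and $\kappa$.

We use three standard facts about a sum $v$ of $N$ independent uniform signs:
\[
  \Pr[v\ge a]\le e^{-a^2/2N},\qquad
  \|v\|_j\le\sqrt{jN},\qquad
  \Pr[v=z]\ge\frac{e^{-z^2/2N-z^4/N^3}}{\sqrt{2N}} .
\]
Here $a\ge0$, $j\ge1$, and $z$ is an integer with $|z|<N$ and
$z\equiv N\pmod2$.

\medskip\noindent\textbf{Step 1: the coefficients of $q$.}
On words of even weight, $q=\sum_{w\le n/2}q_wK_w$, where
$q_w=\widehat q(w)+\widehat q(n-w)$ for $w<n/2$ and
$q_{n/2}=\widehat q(n/2)$. We claim that
\begin{align}
  |q_w|&\le C^r\omega\,\bigl(C\ve(1+\sqrt{w/\tau})\bigr)^w
     &&(0\le w\le h),\label{eq:qlow}\\
  |q_w|&\le C^h\ve^{h/2}&&(h<w\le n/2).\label{eq:qhigh}
\end{align}
By proposition \ref{prop:kraw} and $\binom nw\ge(n/w)^w$,
\[
  |q_w|\le2\,\E\Bigl[\,|q|\cdot\bigl(e(|s|+\sqrt{wn})/n\bigr)^w\Bigr].
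\]
The positive term of $q$ is supported on $|s|\le h$, and its mean is at most
$\beta e^{-(1-4\alpha)^2\tau/2}\le\omega$. By H\"older's inequality, the
negative term contributes to the expectation at most
\[
  \Pr[s>h]^{1/2}\,\|p\|_4\,\bigl(3e\sqrt{w/n}\bigr)^w
  \le e^{-\tau/4}\,9^r\bigl(3e\sqrt{w/n}\bigr)^w .
\]
Since $\sqrt{w/n}=\ve\sqrt{w/\tau}$, this proves \eqref{eq:qlow}. For
\eqref{eq:qhigh}, Parseval's identity gives
$|q_w|\le2\|q\|_2\binom nh^{-1/2}$, and $\|q\|_2\le\beta+C^r\le C^h$.

As $p$ has degree $2r<n$, we have $\E\phi=\E p+q_0$. By Jensen's inequality
$\E p\ge1$, so $\E\phi\ge1-C^r\omega\ge1/2$.

Let $T'$ be the even-weight subcode of $T$. Then $\E_T\phi\ge\E_{T'}(p+q)$, and
the codimension grows by at most $1$. So from now on we assume that $T$
consists of even words and has codimension at most $(2-9\alpha)h$. It suffices
to prove
\begin{equation}\label{eq:goal}
  G+\E_T[q-q_0]\ge-\ve^{r/2},\qquad\text{where }G\coloneqq\E_Tp-\E p .
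\end{equation}

\medskip\noindent\textbf{Step 2: splitting the coordinates.}
Let $x$ be uniform in $T$. Let $I_1$ be an information set of $W=T^\perp$, and
let $W'$ be the projection of $W$ to the other coordinates. Let $I_2$ be an
information set of $W'$, and let $I_3$ be the remaining coordinates. Then
$|I_2|\le|I_1|\le(2-9\alpha)h$. Write $s=s_1+s_2+s_3$ accordingly.

No nonzero word of $W$ vanishes on $I_1$, so the bits of $x$ outside $I_1$ are
independent and uniform. A word of $W$ that vanishes on $I_2$ also vanishes on
$I_3$, so $x_{I_3}$ is independent of $x_{I_1}$. Define
\[
  U\coloneqq|s_1|/h,\qquad
  \mathcal S\coloneqq\{U\le\kappa^3\},\qquad
  B_w\coloneqq\E_T[K_w\mid x_{I_1}].
\]
Conditioning on $x_{I_1}$ keeps exactly the characters indexed by
$\cube{I_1}\oplus W'$. Hence $\sum_w|B_w|\le2^{4h}$, and
\[
  B_w=\sum_{a+j=w}K_a(x_{I_1})\,\zeta_j,\qquad
  \zeta_j\coloneqq\sum_{y\in W',\ |y|=j}\chi_y(x).
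\]
We claim that for $1\le w\le h$,
\begin{align}
  |B_w|&\le(Ch/w)^w,\label{eq:B1}\\
  \E_T\bigl[|B_w|\1_{\mathcal S}\bigr]&\le(Ch/w)^w
  \Bigl(\E_T\bigl[U^{w/2}\1_{\mathcal S}\bigr]+(w/h)^{w/4}\Bigr).\label{eq:B2}
\end{align}
Put $\Lambda_j=(2eh/j)^j$ and $\Lambda_0=1$. A word of $W'$ is determined by
its bits in $I_2$, so $\zeta_j$ has at most
$\sum_{i\le j}\binom{2h}i\le\Lambda_j$ terms. These terms are orthonormal. Thus
$|\zeta_j|\le\Lambda_j$ and $\E_T|\zeta_j|\le\Lambda_j^{1/2}$. Also
$|K_a(x_{I_1})|\le\Lambda_a$, and $\Lambda_a\Lambda_j\le(4eh/w)^w$ when
$a+j=w$. This gives \eqref{eq:B1}.

For \eqref{eq:B2} we improve one factor in each term. If $j\ge w/2$, then
$\E_T|\zeta_j|\le\Lambda_j(w/h)^{w/4}$. If $a\ge w/2$, then proposition
\ref{prop:kraw} and the bound $|K_a(x_{I_1})|\le\Lambda_a$ give
\[
  |K_a(x_{I_1})|
  \le\Lambda_a\min\bigl\{1,\max(U,\sqrt{2w/h})\bigr\}^a
  \le\Lambda_a\bigl(U^{w/2}+(2w/h)^{w/4}\bigr).
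\]

\medskip\noindent\textbf{Step 3: the surplus.}
Let $\nu_w=\E_TK_w\ge0$ be the number of words of weight $w$ in $W$. Then
$G=\sum_{w=1}^{2r}\widehat p(w)\nu_w$. Expanding
$p=\sum_i\binom{2r}i(s/h)^i$ into characters produces only non-negative terms.
The term $i=w$ gives
\begin{equation}\label{eq:phat}
  \widehat p(w)\ge\binom{2r}w\frac{w!}{h^w}
  \ge\Bigl(\frac{2r}{eh}\Bigr)^w\ge(\kappa\ve/2)^w
  \qquad(1\le w\le2r).
\end{equation}
The term $i=r$ shows that $p-(s_1/h)^r$ has non-negative Fourier coefficients.
Since $r$ is even, \eqref{eq:poisson} gives $G\ge\E_TU^r-\E U^r$. Here
$\E U^r\le(2r/h)^{r/2}\le\ve^{r/2}$. With $G'\coloneqq G+\ve^{r/2}$ we get
\begin{equation}\label{eq:markov}
  \E_TU^r\le G',\qquad\Pr[\mathcal S^c]\le\kappa^{-3r}G'.
\end{equation}

\medskip\noindent\textbf{Step 4: the contribution of $\mathcal S$.}
The event $\mathcal S$ depends only on $x_{I_1}$, so
\[
  \E_T[(q-q_0)\1_{\mathcal S}]
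  =\sum_{1\le w\le n/2}q_w\,\E_T[B_w\1_{\mathcal S}].
\]
We bound the absolute values of the terms in three ranges.
\begin{enumerate}[label=(\alph*)]
\item Let $w\le2r$. Then $|q_w|\le C^r\omega(C\ve)^w$. By \eqref{eq:B1} and
\eqref{eq:markov},
\[
  |\E_T[B_w\1_{\mathcal S}]|\le\nu_w+(Ch/w)^w\kappa^{-3r}G'.
\]
By \eqref{eq:phat}, $\sum_{w\le2r}(C\ve)^w\nu_w\le(C/\kappa)^{2r}G$. Since
$\ve h=\tau\le r/\kappa$ and $(r/w)^w\le r^w/w!$, we also have
$\sum_{w\le2r}(C\tau/w)^w\le(C/\kappa)^{2r}e^r$. This range contributes at most
$(C/\kappa)^{5r}\omega G'$.

\item Let $2r<w\le h$ and $y=w/\tau\ge\kappa$. By \eqref{eq:qlow},
\eqref{eq:B2} and \eqref{eq:markov}, the $w$-th term is at most
\begin{multline*}
  C^r\omega\,\bigl(C(y^{-1}+y^{-1/2})\bigr)^w
  \bigl(\kappa^{3(w/2-r)}G'+(\ve y)^{w/4}\bigr)\\
  \le C^r\omega\,(C/\kappa)^w\bigl(\kappa^{3(w/2-r)}G'+\ve^{w/4}\bigr).
\end{multline*}
These are two geometric sequences, with ratios $C\sqrt\kappa\le1/2$ and
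$C\ve^{1/4}/\kappa\le1/2$. As $\ve^{r/2}\le G'$, this range contributes at most
$(C/\kappa)^{2r}\omega G'$.

\item By \eqref{eq:qhigh}, the range $w>h$ contributes at most
$2^{4h}C^h\ve^{h/2}$. For small $\ve$ this is at most
$\omega\ve^{r/2}\le\omega G'$, because $r\le\tau=\ve h$.
\end{enumerate}
Altogether,
\begin{equation}\label{eq:small}
  \E_T[(q-q_0)\1_{\mathcal S}]\ge-(C/\kappa)^{5r}\omega G'.
\end{equation}

\medskip\noindent\textbf{Step 5: the contribution of $\mathcal S^c$.}
Define
\[
  q_-(z)\coloneqq\beta\,\1[(1-3\alpha)h\le z\le(1-\alpha)h]
  -p(z+\alpha h)\,\1[z>(1-\alpha)h].
\]
If $|s_2|\le\alpha h$, then $q(s)\ge q_-(s_1+s_3)$. In all cases
$q(s)\ge q_-(s_1+s_3)-\beta-p(s)$. We have
$\Pr[|s_2|>\alpha h]\le2e^{-\alpha^2h/4}$. Also $(\E_Tp^2)^{1/2}\le C^r$,
because $|s_1|\le2h$ and $s_2+s_3$ is a sum of independent signs. By
Cauchy--Schwarz,
\begin{equation}\label{eq:replace}
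  \E_T[q\1_{\mathcal S^c}]\ge\E_T[q_-(s_1+s_3)\1_{\mathcal S^c}]
  -2(\beta+C^r)e^{-\alpha^2h/8}.
\end{equation}
Since $h=\tau/\ve$, the subtracted term is at most $\omega\ve^{r/2}$ for small
$\ve$.

Now condition on $x_{I_1}$. Then $s_1$ is fixed, and $s_3$ is a sum of $N$
independent signs with $(1-4\ve)n\le N\le n$. We claim that the conditional
mean of $q_-(s_1+s_3)$ is at least $-C^r\omega$. By Cauchy--Schwarz, its
negative term has absolute value at most
\[
  C^r\Pr[s_3>(1-\alpha)h-s_1]^{1/2}.
\]
If $s_1\le h/2$, this is at most $C^re^{-(1/2-\alpha)^2\tau/4}\le C^r\omega$,
since $\alpha\le1/20$.

Otherwise $h/2<s_1\le(2-9\alpha)h$. This is the point where the codimension
must stay below $2h$ with some margin. The positive term of $q_-$ equals
$\beta$ whenever
\[
  (1-2\alpha)h-s_1\le s_3\le(1-\alpha)h-s_1 .
\]
This interval contains at least $\alpha h/3\ge\sqrt{2n}$ possible values of
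$s_3$, all of absolute value at most $(1-7\alpha)h$. For small $\ve$, each has
probability at least $e^{-(1-6\alpha)^2\tau/2}/\sqrt{2n}$. The mean of the
positive term is therefore at least
\[
  \beta e^{-(1-6\alpha)^2\tau/2}=e^{\alpha(2-11\alpha)\tau/2}
  \ge1/\omega\ge C^r .
\]
It outweighs the negative term, and the claim follows.

Combine the claim with \eqref{eq:replace}, \eqref{eq:markov} and
$|q_0|\le C^r\omega$:
\begin{equation}\label{eq:large}
  \E_T[(q-q_0)\1_{\mathcal S^c}]
  \ge-C^r\omega\Pr[\mathcal S^c]-\omega\ve^{r/2}
  \ge-(C/\kappa)^{5r}\omega G'.
\end{equation}
Adding \eqref{eq:small} and \eqref{eq:large} and using \eqref{eq:kappa} gives
$\E_T[q-q_0]\ge-G'$. This is \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:lower}]
We may assume $\gamma\le1/2$. Take $\phi$ from proposition \ref{prop:phi} and
let $\eta=\ve^{r/2}$. Let $\mathcal T$ be the family of subspaces of
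codimension at most $(2-\gamma)h$. We have
$\phi\le2\beta+2(1+1/\ve)^{2r}$ and $r\le\tau=\ve^2n$. After decreasing $c$, we
may therefore assume that $n$ is large and
\[
  \phi\le2^{n/100},\qquad2^{-n/100}\le\eta\le1/6,\qquad
  |T|\ge2^{0.9n}\quad(T\in\mathcal T).
\]
Put each word of weight at least $d$ in $V$ independently, with probability
$\rho=2^{-0.7n}$. The expected number of permitted two-dimensional subspaces is
at most $2^{2n}\rho^3=2^{-0.1n}$.

Let $\phi'=\phi\1_V/\rho$. For $T\in\mathcal T$, the average $\E_T\phi'$ is a
sum of independent variables with values in $[0,2^{-0.19n}]$. Its mean is
$\E_T\phi\le2^{n/100}$, so its variance is at most $2^{-0.18n}$. By Bernstein's
inequality,
\[
  \Pr\bigl[\,|\E_T\phi'-\E_T\phi|>\eta\,\bigr]\le2\exp(-2^{0.16n}/3).
\]
The family $\mathcal T$ has at most $2^{n^2}$ members, and includes $\cube n$.
Hence for some $V$ there is no permitted two-dimensional subspace,
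$\E\phi'\ge1/3$, and $\E_T\phi'\ge\E\phi'-3\eta$ for all $T\in\mathcal T$. By
proposition \ref{prop:rankone},
\[
  \LV_\ell(V)\ge\frac1{9\eta}\ge\frac19\,\ve^{-\kappa\tau/2}
  \ge(n/h)^{c\,h^2/n}
\]
for small enough $c$. Finally, enlarging $V$ cannot decrease $\LV_\ell(V)$.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:rate}]
Here $\ve n\le h<\ve n+2$. For large $n$, theorem \ref{thm:upper} applies in
the first case and theorem \ref{thm:lower} in the second.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:power}]
We first recall why $\PV_j(V)\le\DV^j$ \cite{CJJ1}. If $f$ is feasible at level
$j$, then $y\mapsto f(0,y)$ is feasible at level $1$, so $1\le f^+(0)\le\DV$.
The function $f^+/f^+(0)$ is feasible at level $j-1$, and the bound follows by
induction.

Now let $f$ be feasible at level $\ell$ and depend only on the row span.
Setting all but $j$ rows to zero gives a feasible function at level $j$, whose
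sum is at least $N_j$. So $N_j\le\DV^j$, and by \eqref{eq:objectives},
\[
  \PV_\ell(V)\le(k+1)\,\DV^k\,2^{k\ell}\le(2\DV)^k\,2^{k\ell}.\qedhere
\]
\end{proof}

\end{document}
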